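# Joint normality of the kernel regression mode at arbitrarily many points for fixed design model: the exact bandwidth threshold

Claude

*Autonomous unpublished manuscript*

We study the kernel estimator of the regression mode for an equally spaced design with independent responses. We assume a smooth conditional density with bounded second moments and a unique nondegenerate mode, a smooth response kernel, and a polynomially small bandwidth $h\ge n^{-1/3}$. We determine, up to $o(1)$, the largest error of the normal approximation over all rectangles and all finite sets of points in an interior interval. This error tends to zero if and only if $\tau\sqrt{nh^6}/\sigma_*-\sqrt{2\log(1/h)}\to+\infty$, where $\tau$ and $\sigma_*$ are explicit constants. It tends to one if and only if the same quantity tends to $-\infty$. The estimator is centred at the smoothed mode, or at the true mode when the bias is negligible. For smooth design kernels we also obtain a simultaneous confidence band.

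**keywords:** Fixed design model, regression mode, joint asymptotic normality, bandwidth threshold, confidence band.

## 1 Introduction

Parzen (1962) proved that the maximizer of a kernel density estimator is asymptotically normal, and Samanta and Thavaneswaran (1990) treated the conditional mode. For a fixed design, Salha (2014, Theorem 2) gave joint asymptotic normality at a fixed number of fixed points, with bandwidths satisfying $nh^8\to\infty$ and $nh^{10}\to0$.

Later work allows many points. For a random design and sets of local modes, Chen et al. (2016, Theorem 7) state a Gaussian approximation for the maximal deviation. With one covariate their condition is $nh^6/\log n\to\infty$. In a linear quantile model, Ota et al. (2019) studied the maximal deviation over growing sets of points. In the same model, Zhang et al. (2023, Theorem 1) obtained normal approximation over rectangles at $k$ points. They require $nh^5/(\log^2n\,\log k)\to\infty$, where $nh^5$ plays the role of our $nh^6$. Qiao (2021) derived related confidence regions for density ridges. All these conditions are only sufficient. Critical dimensions are known for sums of independent vectors (Das and Lahiri, 2021), but we know of no such threshold for the regression mode.

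Let $Y_1,\dots,Y_n$ be independent, where $Y_i$ has density $f(\cdot|i/n)$, and let $M(x)$ be the mode of $f(\cdot|x)$. With $h=h_n$ and $J_i=((i-\frac32)/n,(i-\frac12)/n]$, the estimator of Salha (2014) is based on

$$f_n(y|x)=\frac1h\sum_{i=1}^n w_{ni}(x)L\Big(\frac{y-Y_i}{h}\Big),\qquad w_{ni}(x)=\frac1h\int_{J_i}K\Big(\frac{x-z}{h}\Big)dz .$$

We write $M_n(x)$ for the smallest maximizer of $f_n(\cdot|x)$.

We find the necessary and sufficient bandwidth condition for the normal approximation of $(M_n(x_1),\dots,M_n(x_k))$ to hold uniformly over rectangles, over $k$, and over the points. The points may be arbitrarily close together. We also find the limiting error when the condition fails.

The threshold has $nh^6$ of exact order $\log n$. There the usual uniform error bound $\sqrt{\log n/(nh^6)}$ for the second derivative of $f_n$ does not tend to zero, so the standard Taylor argument is not available. Instead, we show that an extreme value of $M_n$ comes from a local maximum whose position has a normal tail. We then calculate the probability that this local maximum is also the global one.

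Several tools are classical. Approximating the criterion by a Gaussian process minus a parabola goes back to Chernoff (1964), and strong approximation of kernel estimators to Bickel and Rosenblatt (1973). Blocking, and regression of a Gaussian process on a high value, are described in Leadbetter et al. (1983).

Section 2 lists the conditions, and Section 3 gives notation and four lemmas. Section 4 contains the main results and their proofs. Section 5 gives two applications.

## 2 Conditions

Fix a nondegenerate compact interval $I\subset(0,1)$. The superscript in $f^{(j)}$ denotes differentiation in $y$.

**Condition 1.** The $Y_i$ are independent with densities $f(\cdot|i/n)$, and $\sup_x\int y^2f(y|x)\,dy<\infty$.

**Condition 2.**
1. $f$ has bounded continuous partial derivatives up to order four on $[0,1]\times\mathbb R$.
2. For each $x$, $f(\cdot|x)$ has a unique maximizer $M(x)$, and $f^{(2)}(M(x)|x)<0$.

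**Condition 3.**
1. $K$ has bounded variation, vanishes outside $[-1,1]$, and $\int K=1$.
2. $L\in C^4$, $\int L=1$, and $|L^{(j)}(v)|\le Ce^{-c|v|}$ for $0\le j\le4$.

**Condition 4.** $n^{-1/3}\le h\le n^{-\beta}$ for some $\beta>0$.

These conditions ask more smoothness of $f$ and $L$ than Salha (2014) lists. They allow the rectangular $K$ and normal $L$ used in that paper, as well as kernels of higher order. Throughout, $n$ is large, $c$ and $C$ are positive constants, and $\|\cdot\|$ is the $L^2$ norm.

Conditions 1 and 2 imply that $f(y|x)\to0$ as $|y|\to\infty$, uniformly in $x$. By compactness and the implicit function theorem, the maximum is uniformly well separated and $M\in C^3$. Put

$$f_h(y|x)=\iint K(s)L(v)f(y-hv\,|\,x-hs)\,ds\,dv .$$

The derivatives of $f_h-f$ up to order three are $O(h)$ on $I\times\mathbb R$. Hence $f_h(\cdot|x)$ has a unique maximizer $M_h(x)$, the *smoothed mode*. Uniformly on $I$,

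$$M_h-M=O(h),\quad M_h'-M'=O(h),\quad f_h(M_h(x)|x)-f_h(y|x)\ge c\min\{1,(y-M_h(x))^2\}.\tag{1}$$

## 3 Preliminary Lemmas

Put $c_0=\|K\|\,\|L'\|$ and $a=\sqrt{2\log(1/h)}$, so that $a\asymp\sqrt{\log n}$. Define

$$\sigma(x)=\frac{c_0\sqrt{f(M(x)|x)}}{|f^{(2)}(M(x)|x)|},\qquad \sigma_*=\max_I\sigma,\qquad T_n(x)=\frac{\sqrt{nh^4}\,(M_n(x)-M_h(x))}{\sigma(x)} .$$

The kernels enter through

$$r_K(s)=\frac{\int K(z)K(z+s)dz}{\|K\|^2},\qquad r_L(v)=\frac{\int L'(z)L'(z+v)dz}{\|L'\|^2},$$

$$\rho(v)=\int_0^vr_L(z)dz,\qquad \psi(v)=v-\rho(v).$$

Both $r_K$ and $r_L$ are even and continuous. By the Cauchy–Schwarz inequality, they have modulus less than one away from zero. Thus $0<\psi(v)\le2v$ for $v>0$, and $\psi(v)=O(v^3)$ near zero. Consequently

$$\tau=\min_{v>0}\frac{v^2}{2\psi(v)}\in(0,\infty),$$

and the set $V$ of minimizers is a compact subset of $(0,\infty)$.

Let $W$ be Gaussian white noise on $\mathbb R^2$, and define the stationary fields

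$$\xi(s,v)=c_0^{-1}\iint K(s-s')L(v-v')\,W(ds',dv'),\qquad \zeta=\partial_v\xi .$$

For $j\le3$, the mean squared increments of $\partial_v^j\xi$ are at most $C$ times the distance. We take continuous versions of these derivatives. Direct calculation gives

$$E\,\xi(s,v)\zeta(0,0)=r_K(s)\rho(v),\qquad E\,\zeta(s,v)\zeta(0,0)=r_K(s)r_L(v).\tag{2}$$

The normal approximation to $T_n$ is $Z_n(x)=\zeta(x/h,M(x)/h)$. It is centred, with covariance

$$E\,Z_n(x)Z_n(x')=r_K\Big(\frac{x-x'}h\Big)\,r_L\Big(\frac{M(x)-M(x')}h\Big).$$

Finally, define

$$R(v)=\xi(0,-v)-\xi(0,0)+\rho(v)\zeta(0,0),\qquad S=\max_{v\in V}\frac{R(v)}{\psi(v)},\qquad p(\omega)=P(S\le\omega),$$

with $p(-\infty)=0$ and $p(\infty)=1$. By (2), the process $R$ is independent of $\zeta(0,0)$. The constant $\tau$ and the function $p$ depend only on $L$. We write $\phi$ and $\Phi$ for the standard normal density and distribution function, and $\bar\Phi=1-\Phi$.

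**Lemma 1.** Let $X$ be a continuous centred Gaussian process on a subset of a cube of side $\ell\ge1$ in $\mathbb R^d$. Suppose $EX(z)^2\le1$ and $E(X(z)-X(z'))^2\le C_0|z-z'|$. Then, with $C=C(C_0,d)$,

$$P(\sup|X|>u)\le C\ell^du^{2d}e^{-u^2/2},\qquad u\ge1 .$$

**Proof.** This is standard; see Adler and Taylor (2007) for the two inequalities used. On a cube of side $u^{-2}$, Dudley's bound gives $E\sup X\le C/u$. The Borell–TIS inequality then bounds the probability for that cube by $2\exp\{-(u-C/u)_+^2/2\}$. Sum over the cubes. ∎

**Lemma 2.** Let $\mathcal P$ be any subset of a square of side $\ell$, and let $u_z\in(-\infty,\infty]$ for $z\in\mathcal P$. Put $\alpha(\delta)=P(\zeta(z)>u_z+\delta\text{ for some }z\in\mathcal P)$. For all $u\ge1$ and $|\delta|\le1/u$,

$$|\alpha(\delta)-\alpha(0)|\le C|\delta|u\,\{\alpha(0)+\bar\Phi(u)\},$$

where $C$ depends only on $\ell$ and the kernels. Moreover, $p$ is continuous and $0<p<1$ on $\mathbb R$.

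**Proof.** By stationarity, centre the square at the origin. Let $g(s',v')=2c_0v'1\{|s'|,|v'|\le N\}$. Adding $\delta g$ to $W$ adds a deterministic function $\delta e$ to $\xi$. As $N\to\infty$, $\partial_ve\to2$ uniformly on compact sets. Fix $N$ so that $\partial_ve\ge1$ on the square.

The Cameron–Martin formula and the Neyman–Pearson lemma give the shift inequality (see Kuelbs and Li, 1998)

$$P(W+\delta g\in E)\le\Phi\big(\Phi^{-1}(P(W\in E))+|\delta|\,\|g\|\big)$$

for every measurable $E$. Hence $\alpha(t)\le\alpha(t-\delta)\le\Phi(\Phi^{-1}(\alpha(t))+C\delta)$ for all $t$ and $\delta>0$. So either $\alpha$ is constant or $\Phi^{-1}\circ\alpha$ is $C$-Lipschitz.

The concave function $\phi\circ\Phi^{-1}$ lies below its tangent at $\bar\Phi(u)$. Therefore, almost everywhere,

$$|\alpha'|\le C\phi(\Phi^{-1}(\alpha))\le C\{\phi(u)+u\alpha\}\le Cu\{\bar\Phi(u)+\alpha\}.$$

Gronwall's inequality proves the first claim.

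The same shift changes $R(v)$ by $\delta$ times a quantity that tends to $-2\psi(v)$ as $N\to\infty$, uniformly on $V$. For large $N$ and $\delta>0$, it thus lowers $S$ by at least $\delta$. Hence $p(\omega+\delta)\le\Phi(\Phi^{-1}(p(\omega))+C\delta)$. Since $S$ is finite, the second claim follows. ∎

**Lemma 3.** Let $D$ be a square of bounded side and fix $\eta>0$. Call $z\in D$ *high* if $|\zeta(z)|\ge u-u^{-3/4}$. Let $\mathcal G$ be the event that the following hold:

- (G1) $|\zeta|\le u+u^{-3/4}$ on $D$.
- (G2) $|\partial_v\zeta|\le u^{1/4}$ at every high point.
- (G3) Any two high points are within distance $\eta$, and $\zeta$ has the same sign at both.

Then $P(\mathcal G^c)=o(u^{-2}\bar\Phi(u))$ as $u\to\infty$.

**Proof.** Lemma 1 gives the bound for (G1).

Let $b^2=\mathrm{Var}(\partial_v\zeta)$. The process $\zeta\cos\theta+b^{-1}\partial_v\zeta\sin\theta$ on $D\times[0,2\pi]$ has unit variance, since $\zeta(z)$ and $\partial_v\zeta(z)$ are uncorrelated. If (G2) fails, its supremum exceeds $(u^2+cu^{1/2})^{1/2}$, and Lemma 1 applies.

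By (2) and compactness, $(\zeta(z)-\zeta(z'))/2$ has variance at most $1-c$ on $D^2$. The same holds for $(\zeta(z)+\zeta(z'))/2$ when $|z-z'|\ge\eta$. If (G3) fails, one of these two processes exceeds $u-1$ in modulus, and Lemma 1 applies again. ∎

**Lemma 4.** Assume Conditions 1–4 and fix $A>0$. There are $\gamma>0$, a joint construction of the sample and $W$, and an event $\Omega_n$ of probability $1-O(1/n)$ on which the following hold for all $x\in I$.

1. $T_n(x)^2\le Ca\sqrt{nh^6}$, with $C$ not depending on $A$.
2. If $|y-M(x)|\le Ah$, then $|\partial_v^j\xi(x/h,y/h)|\le Ca$ for $0\le j\le3$, and

$$\Bigg|\frac{\sqrt{nh^2}\,h^j\,(f_n^{(j)}-f_h^{(j)})(y|x)}{c_0\sqrt{f(M(x)|x)}}-\partial_v^j\xi\Big(\frac xh,\frac yh\Big)\Bigg|\le n^{-\gamma},\qquad j=0,1.$$

**Proof.** Since $f$ and $f^{(1)}$ are Lipschitz in $x$, we have $Ef_n^{(j)}-f_h^{(j)}=O(1/n)$ for $j=0,1$. This is negligible in both parts.

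*Part 1.* With probability $1-O(1/n)$, $\max|Y_i|\le n$. Then $f_n$ and $Ef_n$ are $O(h^{-1}n^{-2})$ for $|y|>2n$.

The summands of $f_n$ are $O(1/(nh^2))$, and so is its variance. Also, $f_n$ is Lipschitz in $(x,y)$ with constant at most $n^C$. Bernstein's inequality on a grid of polynomial size in $I\times[-2n,2n]$ therefore gives

$$\sup_{I\times\mathbb R}|f_n-f_h|\le Ca/\sqrt{nh^2}$$

with probability $1-O(1/n)$. By (1), $(M_n-M_h)^2\le Ca/\sqrt{nh^2}$, which is Part 1.

*Part 2.* The bounds on $\partial_v^j\xi$ follow from Lemma 1.

Choose $\eta_0>0$ such that $f\ge c$ on the strip $|y-M(x)|<\eta_0$. Let $H(y|x)=\int_{M(x)-\eta_0}^yf(z|x)dz$ modulo 1. The variables $U_i=H(Y_i|i/n)$ are independent and uniform. On the strip, $H(\cdot|x)$ has an inverse $Q(q|x)$ with bounded first and second derivatives in $(q,x)$.

We use the following theorem of Komlós et al. (1975), proved in full by Castelle and Laurent-Bonvalot (1998). The $U_i$ can be coupled with independent Brownian bridges $B_i$ so that $D_k(q)=\sum_{i\le k}(1\{U_i\le q\}-q-B_i(q))$ satisfies

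$$P\Big(\max_{k\le n}\sup_q|D_k(q)|>(C\log n+t)\log n\Big)\le Ce^{-ct},\qquad t>0 .$$

Let $g(v)=L^{(j)}(v)\chi(\sqrt h\,v)$, where $\chi$ is smooth, equals 1 on $[-1,1]$ and vanishes off $[-2,2]$. Put

$$g_i(q)=\sqrt n\,w_{ni}(x)\,g\big((y-Q(q|i/n))/h\big),$$

extended by zero to $[0,1]$. Up to an exponentially small error,

$$\sqrt{nh^2}\,h^j(f_n^{(j)}-Ef_n^{(j)})(y|x)=\sum_i\{g_i(U_i)-Eg_i(U_i)\}.$$

For $|x'-x|\le2h$, the derivatives $\partial_q$ and $\partial_{x'}\partial_q$ of $g((y-Q(q|x'))/h)$ have $L^1(dq)$ norms $O(1)$ and $O(1/h)$ respectively. Since $K$ has bounded variation,

$$\sum_i\int|g_{i+1}'-g_i'|\le C\sqrt n\sum_i\Big(|w_{n,i+1}-w_{ni}|+\frac{|w_{ni}|}{nh}\Big)\le\frac C{\sqrt{nh^2}} .$$

Note that $g_1=g_n=0$. Integration and summation by parts now give, with probability $1-O(1/n)$ and for all such $x,y$,

$$\Big|\sum_i\{g_i(U_i)-Eg_i(U_i)\}-\sum_i\int g_i\,dB_i\Big|=\Big|\sum_i\int D_i\,(g_{i+1}'-g_i')\Big|\le\frac{C\log^2n}{\sqrt{nh^2}} .$$

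The processes

$$W_i(q)=\sqrt{nh^2}\iint1\{hs'\in J_i,\ H(hv'|i/n)\le q\}\sqrt{f(hv'|i/n)}\;W(ds',dv')$$

are independent Brownian motions. By gluing couplings we may take $B_i(q)=W_i(q)-qW_i(1)$. The term $\sum_iW_i(1)\int g_i$ has variance $O(h)$. The term $\sum_i\int g_i\,dW_i$ is the white noise integral of

$$\sum_i1\{hs'\in J_i\}\,nh\,w_{ni}(x)\,g(y/h-v')\sqrt{f(hv'|i/n)} .$$

Here $nh\,w_{ni}(x)$ is the average of $K(x/h-\cdot)$ over $J_i/h$. So the squared $L^2$ distance from this integrand to $K(x/h-s')L^{(j)}(y/h-v')\sqrt{f(M(x)|x)}$ is $O(h^2+1/(nh))=O(h)$.

Hence $\sum_i\int g_i\,dB_i-c_0\sqrt{f(M(x)|x)}\,\partial_v^j\xi(x/h,y/h)$ is a Gaussian process with variance $O(h)$. Its mean squared increments are at most $n^C$ times the distance. After rescaling the index, Lemma 1 bounds its supremum by $C\sqrt{h\log n}$ with probability $1-O(1/n)$. By Condition 4, all the errors are polynomially small. ∎

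## 4 Main Results

A *rectangle* $\mathcal B$ consists of finitely many points $x_1,\dots,x_k\in I$ and levels $u_j^\pm\in(-\infty,\infty]$. For a process $X$, we write $X\in\mathcal B$ if $-u_j^-\le X(x_j)\le u_j^+$ for all $j$. There is no restriction on $k$ or on the spacing of the points. Put

$$\Delta_n=\sup_{\mathcal B}|P(T_n\in\mathcal B)-P(Z_n\in\mathcal B)|,\qquad \omega_n=\frac{\tau\sqrt{nh^6}}{\sigma_*}-\sqrt{2\log(1/h)} .$$

We use the convention $0^0=1$.

**Theorem 1.** Assume Conditions 1–4, $\liminf nh^6/\log n>0$, and $\omega_n\to\omega\in[-\infty,\infty]$. Then, uniformly over all rectangles,

$$P(Z_n\in\mathcal B)-o(1)\le P(T_n\in\mathcal B)\le P(Z_n\in\mathcal B)^{p(\omega)}+o(1).$$

We first set up local notation under these assumptions. Fix $\ell$, an interval $I_0\subset I$ of length at most $\ell h$, and $x_0\in I_0$. For $x\in I_0$, put

$$\kappa=\frac{\sqrt{nh^6}}{\sigma(x_0)},\qquad m(x)=\frac{M(x)+M_h(x_0)-M(x_0)}h,\qquad \hat t_x=\frac{M_n(x)-M_h(x)}h,$$

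$$\xi_x(t)=\xi(x/h,m(x)+t),\qquad \zeta_x=\xi_x',\qquad \Gamma_x(t)=\xi_x(t)-\kappa t^2/2 .$$

By stationarity, $(\zeta_x(t))_{x\in I_0}$ has the law of $(Z_n(x))_{x\in I_0}$ for each deterministic $t$.

We have $\kappa\ge ca$. By Part 1 of Lemma 4, there is a constant $A\ge\max\{2a/\kappa,\max V\}$ such that $|\hat t_x|\le A$ on $\Omega_n$. The points $(x/h,m(x)+t)$ with $x\in I_0$ and $|t|\le A$ lie in a square $D$ of bounded side.

The number $\hat t_x$ maximizes

$$t\mapsto\frac{\sqrt{nh^2}\,\{f_n(M_h(x)+ht|x)-f_h(M_h(x)|x)\}}{c_0\sqrt{f(M(x)|x)}} .$$

By (1), $m(x)-M_h(x)/h=O(h)$. Apply Lemma 4 with a larger $A$, and expand $f_h$ about $M_h(x)$. On $\Omega_n$ and for $|t|\le A$, the displayed function and its derivative then differ from $\Gamma_x$ and $\Gamma_x'$ by $O(n^{-\gamma}+ha+h\kappa|t|)$.

The derivative vanishes at $\hat t_x$, so $\kappa|\hat t_x|\le Ca$. Also, $T_n(x)=\kappa\hat t_x(1+O(h))$. Therefore, with $\epsilon=n^{-\gamma'}$ for a small $\gamma'>0$, the following hold on $\Omega_n$ for all $x\in I_0$:

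$$|T_n(x)-\kappa\hat t_x|+|\zeta_x(\hat t_x)-\kappa\hat t_x|\le\epsilon,\tag{3}$$

$$\Gamma_x(t)\le\Gamma_x(\hat t_x)+\epsilon(1+\kappa|t|),\qquad|t|\le A.\tag{4}$$

Theorem 1 follows from the next two lemmas. The first treats short intervals, and the second joins them together.

**Lemma 5.** Under the assumptions of Theorem 1, put $p=p(\omega)$, $\alpha=P(Z_n\notin\mathcal B)$ and $\hat\alpha=P(T_n\notin\mathcal B)$. For each fixed $\ell$, uniformly over rectangles whose points lie in an interval of length $\ell h$,

$$1-\alpha-o(\alpha+h)\le1-\hat\alpha\le(1-\alpha)^p+o(\alpha+h).\tag{5}$$

**Proof.** Take any sequence of such rectangles, and let $u=\min_j\min(u_j^+,u_j^-)$. Then $\alpha\ge\bar\Phi(u)$. Note also that $P(\Omega_n^c)=o(h)$. By passing to subsequences, it suffices to treat three cases.

*Case 1: $u$ is bounded above.* The suprema of $|\zeta|$ and $|\partial_v\zeta|$ on $D$ are $O_P(1)$. By (3), $\sup_{I_0}|\hat t_x|=O_P(1/\kappa)$, and so $\sup_{I_0}|T_n(x)-\zeta_x(0)|\to0$ in probability. Lemma 2, applied to $\zeta$ and $-\zeta$, gives $\hat\alpha-\alpha\to0$. Since $\alpha\ge c$, (5) follows.

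*Case 2: $u>a+a^{-1/2}$.* By (3) and Lemma 1, both $\alpha$ and $\hat\alpha$ are at most $Ca^4he^{-\sqrt a}+O(1/n)=o(h)$.

*Case 3: $u\to\infty$ and $u\le a+a^{-1/2}$.* Now $\alpha\to0$, $\kappa\ge cu$, and $\epsilon$ is smaller than every negative power of $u$. It suffices to prove

$$p\alpha-o(\alpha+h)\le\hat\alpha\le\alpha+o(\alpha+h).\tag{6}$$

Put $t_0=u/\kappa$ and $\delta=u^{-5/4}$. Let $\mathcal G$ be the event of Lemma 3, with $\eta$ chosen in Step 3. Define

$$\alpha^\pm(t)=P(\pm Z_n(x_j)>u_j^\pm+t\text{ for some }j).$$

By (G3), $\alpha^+(0)+\alpha^-(0)=\alpha+o(\alpha)$. Lemma 2 then gives

$$\alpha^+(t)+\alpha^-(t)=\alpha+o(\alpha),\qquad|t|\le\delta.\tag{7}$$

We treat exits through the upper levels. Exits through the lower levels are handled by replacing $t$ with $-t$, since the field $\xi(s,-v)$ has the same law as $\xi(s,v)$.

*Step 1: the upper bound.* We claim that on $\Omega_n\cap\mathcal G$, for all $x\in I_0$,

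$$\kappa\hat t_x\ge u-\epsilon\quad\Longrightarrow\quad|\hat t_x-t_0|\le Cu^{-7/4}\ \text{ and }\ |T_n(x)-\zeta_x(t_0)|\le\delta.\tag{8}$$

Indeed, (3) and (G1) give $\kappa\hat t_x\le u+u^{-3/4}+\epsilon$, which proves the first bound. Also, $\zeta_x(\hat t_x)\ge u-2\epsilon$. Move from $\hat t_x$ towards $t_0$. As long as the point remains high, (G2) shows that $\zeta_x$ has changed by at most $Cu^{-3/2}$. The point therefore remains high all the way, and the second bound follows from (3).

If $T_n(x_j)>u_j^+$, then (8) applies and $\zeta_{x_j}(t_0)>u_j^++(-\delta)$. Thus

$$\hat\alpha\le\alpha^+(-\delta)+\alpha^-(-\delta)+P(\mathcal G^c)+P(\Omega_n^c).$$

With (7), this is the upper bound in (6).

*Step 2: excluding other maxima.* Put

$$R_x(v)=\xi_x(t_0-v)-\xi_x(t_0)+\rho(v)\zeta_x(t_0).$$

This process has the law of $R$ and is independent of $\zeta_x(t_0)$. Since $\kappa t_0=u$,

$$\Gamma_x(t_0-v)-\Gamma_x(t_0)=R_x(v)-b(v)-\rho(v)\{\zeta_x(t_0)-u\},\tag{9}$$

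where

$$b(v)=\kappa v^2/2-u\psi(v)=\kappa\{v^2/2-\tau\psi(v)\}+(\tau\kappa-u)\psi(v).\tag{10}$$

For a small constant $v_0>0$, let

$$F_x=\{R_x(v)\le b(v)-u^{-1/2}\text{ for all }v\in[v_0,2A]\}.$$

We claim that on $\Omega_n\cap\mathcal G\cap F_x$,

$$\zeta_x(t_0)>u+\delta\quad\Longrightarrow\quad T_n(x)\ge\zeta_x(t_0)-\delta.\tag{11}$$

By (8), it suffices to rule out $\hat t_x=t_0-v$ with $0<v\le2A$. If $v\le v_0$, then Taylor's formula, (G2) and $|\zeta_x''|\le Ca$ give

$$\zeta_x(\hat t_x)-\kappa\hat t_x\ge\delta+v(\kappa-u^{1/4}-Cav)\ge\delta .$$

The last inequality holds for a small enough constant $v_0$, because $\kappa\ge ca$. This contradicts (3). If $v\ge v_0$, then (9) and (G1) give $\Gamma_x(\hat t_x)-\Gamma_x(t_0)\le-u^{-1/2}+Cu^{-3/4}$. This contradicts (4), and (11) is proved.

The probability $P(F_x)$ does not depend on $x$. We show that

$$\liminf P(F_x)\ge p(\omega).\tag{12}$$

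This is trivial if $\omega=-\infty$. Otherwise fix a real $\omega'<\omega$. Eventually $\tau\kappa-u\ge\omega_n-a^{-1/2}\ge\omega'$. On the event $\{S<\omega'\}$, the function $R-\omega'\psi$ is negative and bounded away from zero on a neighbourhood of $V$. The first term on the right of (10) is nonnegative, and it tends to infinity uniformly on the rest of $[v_0,2A]$. So on this event, $R\le b-u^{-1/2}$ on $[v_0,2A]$ eventually. Fatou's lemma and the continuity of $p$ give (12).

*Step 3: the lower bound.* By (2),

$$E\,R_x(v)\zeta_{x'}(t_0)=r_K\Big(\frac{x-x'}h\Big)\,\nu\big(v,m(x')-m(x)\big),$$

where $\nu(v,w)=\rho(w)-\rho(v+w)+\rho(v)r_L(w)$. We have $\nu(v,0)=0$, and $\partial_w\nu(v,0)=1-r_L(v)\ge c$ for $v\in[v_0,2A]$. Also, $|m(x')-m(x)|\le C|x'-x|/h$. We can therefore fix $\eta>0$ such that

$$E\,R_x(v)\zeta_{x'}(t_0)\ge0\quad\text{if }|x-x'|\le\eta h,\ m(x')\ge m(x),\ v\in[v_0,2A].\tag{13}$$

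Number the points so that $m(x_1)\ge m(x_2)\ge\cdots$, and put

$$E_j=\{\zeta_{x_j}(t_0)>u_j^++\delta\}\cap\bigcap_{i<j,\ |x_i-x_j|\le\eta h}\{\zeta_{x_i}(t_0)\le u_i^++\delta\}.$$

The union of the $E_j$ has probability $\alpha^+(\delta)$. Two of them can occur together only if their points are more than $\eta h$ apart. So at most $1+\ell/\eta$ occur together, and at most one occurs on $\mathcal G$.

Slepian's (1962) inequality states that increasing the covariances of a centred Gaussian vector, with the variances fixed, cannot decrease any lower orthant probability. The event $E_j$ is a lower orthant event for $-\zeta_{x_j}(t_0)$ and the $\zeta_{x_i}(t_0)$ in its definition. The first of these variables is uncorrelated with $R_{x_j}$, and the others are nonnegatively correlated with it by (13). Compare with an independent copy of $R_{x_j}$, using finitely many $v$ and then passing to the limit. This gives

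$$P(E_j\cap F_{x_j})\ge P(E_j)P(F_{x_j}).$$

Consequently, by (12),

$$P\Big(\mathcal G\cap\bigcup_j(E_j\cap F_{x_j})\Big)\ge\sum_jP(E_j\cap F_{x_j})-\Big(1+\frac\ell\eta\Big)P(\mathcal G^c)\ge p\,\alpha^+(\delta)-o(\alpha).$$

On the intersection of this event with $\Omega_n$, (11) shows that $T_n$ exceeds an upper level. The corresponding event for the lower levels is disjoint from it, by (G3). Adding the two bounds and using (7) proves the lower bound in (6). ∎

**Lemma 6.** Let $X_n$ be a process on $I$ whose restrictions to sets at mutual distances at least $3h$ are independent. Let $p\in[0,1]$. Suppose that (5) holds for each fixed $\ell$, with $\hat\alpha=P(X_n\notin\mathcal B)$. Then, uniformly over all rectangles,

$$P(Z_n\in\mathcal B)-o(1)\le P(X_n\in\mathcal B)\le P(Z_n\in\mathcal B)^p+o(1).$$

**Proof.** The process $Z_n$ has the same independence property. Take any sequence of rectangles. Divide $I$ into $O(1/h)$ consecutive cells of length $3h$, the last possibly shorter. Let $\alpha_i$ and $\hat\alpha_i$ be the exit probabilities for the constraints in cell $i$. Along a subsequence, $\sum\alpha_i$ either tends to infinity or is bounded.

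In the first case, independence of alternate cells gives $P(Z_n\in\mathcal B)\to0$. If $p>0$, then (5) gives $\hat\alpha_i\ge p\alpha_i-o(\alpha_i+h)$, so $P(X_n\in\mathcal B)\to0$ as well. If $p=0$, the upper bound is trivial.

In the second case, $\sum(\alpha_i+\hat\alpha_i)\le C$ by (5). Fix an integer $N\ge2$. Some residue class modulo $N$ contributes at most $C/N$ to this sum. Delete the constraints in those cells, which changes both probabilities by at most $C/N$. The remaining cells form independent blocks of length at most $3Nh$. Multiply (5) over the blocks. The errors add up to $o(1)$, so the claim holds for the reduced rectangle. Now let $N\to\infty$, using the uniform continuity of $q\mapsto q^p$ on $[0,1]$. ∎

The restrictions of $T_n$ to sets at mutual distances at least $3h$ use disjoint observations. Lemmas 5 and 6 therefore prove Theorem 1.

The exponent in Theorem 1 is attained, and this determines $\Delta_n$. Define

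$$\Psi(p)=\max_{0\le q\le1}(q^p-q).$$

This function is continuous on $[0,1]$, with $\Psi(0)=1$, $\Psi(1)=0$, and $\Psi(p)=(1-p)p^{p/(1-p)}$ for $0<p<1$.

**Theorem 2.** Under Conditions 1–4,

$$\Delta_n=\Psi(p(\omega_n))+o(1).$$

In particular, $\Delta_n\to0$ if and only if $\omega_n\to+\infty$, and $\Delta_n\to1$ if and only if $\omega_n\to-\infty$. The same holds if the points of the rectangles are restricted to design points.

**Proof.** The two equivalences follow from the formula and Lemma 2. To prove the formula, pass to a subsequence along which $\omega_n\to\omega\in[-\infty,\infty]$ and $nh^6/\log n$ converges in $[0,\infty]$.

The bound $\limsup\Delta_n\le\Psi(p(\omega))$ is trivial if $\omega=-\infty$, and otherwise follows from Theorem 1. It remains to prove the lower bound when $\omega<\infty$. In that case $\sqrt{nh^6}=O(a)$.

Choose $k=\lfloor1/(ha^2)\rfloor$ design points in $I$, at least $3h$ apart and within $C/a^2$ of a maximizer of $\sigma$. Fix $\lambda>0$ and define $u$ by $k\bar\Phi(u)=\lambda$. Then $u\le a$ and $u=a+o(1)$. By independence,

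$$P\big(\max_jZ_n(x_j)\le u\big)\to e^{-\lambda}.$$

We claim that

$$\liminf P\big(\max_jT_n(x_j)\le u\big)\ge e^{-p(\omega)\lambda}.\tag{14}$$

If $nh^6/\log n\to0$, then Part 1 of Lemma 4 gives $\sup_I|T_n|=o_P(a)$, and (14) follows.

Otherwise, use the local notation with $I_0=\{x\}$ and $x=x_j$. Since $\sigma$ is Lipschitz, $\kappa\asymp a$ and $\tau\kappa-u=\omega_n+o(1)$, uniformly in $j$. Suppose that $T_n(x)>u$ on $\Omega_n\cap\mathcal G$. By (8) and (G1),

$$u-\delta<\zeta_x(t_0)\le u+u^{-3/4},\qquad|\hat t_x-t_0|\le Cu^{-7/4}.$$

Since $|\Gamma_x'|\le Ca$ on $[-A,A]$, we get $\Gamma_x(\hat t_x)=\Gamma_x(t_0)+O(a^{-3/4})$. Apply (4) at $t=t_0-v$ with $v\in V$, and use (9) and (10). This gives

$$\max_{v\in V}R_x(v)/\psi(v)\le\omega_n+o(1),$$

where the $o(1)$ term is deterministic. Since $R_x$ is independent of $\zeta_x(t_0)$, and $\bar\Phi(u-\delta)\sim\bar\Phi(u)$,

$$P(T_n(x_j)>u)\le\{p(\omega)+o(1)\}\bar\Phi(u)+O(1/n)$$

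uniformly in $j$. The $T_n(x_j)$ are independent and $k/n\to0$, so (14) holds.

Thus $\liminf\Delta_n\ge e^{-p(\omega)\lambda}-e^{-\lambda}$ for every $\lambda>0$. The supremum over $\lambda$ is $\Psi(p(\omega))$. ∎

**Corollary 1.** If $\sqrt{nh^4\log n}\,\sup_I|M_h-M|\to0$, then Theorems 1 and 2 hold with $M$ in place of $M_h$ in the definition of $T_n$.

**Proof.** The change adds to $T_n$ a deterministic function $b_n$ with $a\sup|b_n|\to0$. A shifted rectangle is again a rectangle. So it suffices to show that $P(Z_n+b_n\in\mathcal B)-P(Z_n\in\mathcal B)\to0$ uniformly. Lemma 2 with $u=2a$ gives (5) for $X_n=Z_n+b_n$ and $p=1$, and Lemma 6 applies. ∎

If the first moments of $K$ and $L$ vanish, then $M_h-M=O(h^2)$, and $nh^8\log n\to0$ suffices for Corollary 1. If their second moments also vanish, then $M_h-M=O(h^3)$, and $nh^{10}\log n\to0$ suffices.

At fixed distinct points, the $Z_n(x_j)$ are eventually independent standard normal variables. Also, $nh^8\to\infty$ implies $\omega_n\to\infty$. So, under our conditions and with negligible bias, we recover the limit in Theorem 2 of Salha (2014). The correct normalization is $(nh^4)^{1/2}$, as in that paper's proof, although its statement prints $(nh^2)^{1/2}$.

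## 5 Applications

### 5.1 The normal kernel

Let $L=\phi$. Then $\rho(v)=ve^{-v^2/4}$ and $V=\{2\sqrt z\}$, where $z\approx1.2564$ is the positive root of $e^z=1+2z$. In general, $\mathrm{Var}\,R(v)=2\int_0^v\rho-\rho(v)^2$. Hence

$$\tau=\frac{\sqrt z}{1-e^{-z}}\approx1.567,\qquad p(\omega)=\Phi(c_1\omega),\qquad c_1=\frac{\sqrt z\,(1-e^{-z})}{\sqrt{1-e^{-z}-ze^{-2z}}}\approx1.024 .$$

Suppose that $nh^6=\theta\,\sigma_*^2\log(1/h)$ for a constant $\theta>0$, and put $\theta_*=2/\tau^2\approx0.8145$. By Theorem 2,

$$\lim\Delta_n=\begin{cases}0,&\theta>\theta_*,\\ 1/4,&\theta=\theta_*,\\ 1,&\theta<\theta_*.\end{cases}$$

### 5.2 A simultaneous confidence band

Assume in addition that $K\in C^2(\mathbb R)$ and that $K''$ is Lipschitz, as for the triweight kernel. Put

$$\lambda(x)=\Big(\frac{\|K'\|^2}{\|K\|^2}+M'(x)^2\frac{\|L''\|^2}{\|L'\|^2}\Big)^{1/2},\qquad\Lambda=\int_I\lambda,\qquad c_n(z)=\Big(2\log\frac\Lambda{\pi h}+2z\Big)^{1/2}.$$

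**Corollary 2.** Under Conditions 1–4 and this assumption on $K$, for every real $z$,

$$\liminf P\Big(|M_n(x)-M_h(x)|\le\frac{\sigma(x)c_n(z)}{\sqrt{nh^4}}\ \text{ for all }x\in I\Big)\ge\exp(-e^{-z}).$$

If $\omega_n\to\infty$, the probability converges to $\exp(-e^{-z})$.

**Proof.** Put $u=c_n(z)$, so that $u=a+O(1/a)$ and $e^{-u^2/2}\asymp h$. We first treat $Z_n$ by the usual upcrossing argument. The process $X(s)=Z_n(hs)$ is twice continuously differentiable, has unit variance, and satisfies $\mathrm{Var}\,X'(s)=\lambda(hs)^2$. For an interval $J\subset I/h$ of bounded length, put

$$\mu_J=(2\pi)^{-1}e^{-u^2/2}\int_J\lambda(hs)\,ds .$$

By Rice's formula, this is the expected number of upcrossings of $u$ in $J$. Thus $P(\sup_JX>u)\le\mu_J+\bar\Phi(u)=\mu_J+o(h)$.

For the reverse bound, take a grid of mesh $u^{-2}$ in $J$. Let $N$ count the consecutive pairs $s<s'$ with $X(s)\le u<X(s')$. A pair with correlation $\cos\theta$ is counted with probability

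$$(2\pi)^{-1}\int_0^\theta\exp\{-u^2/(1+\cos\vartheta)\}\,d\vartheta .$$

Here $\theta\sim\lambda(hs)u^{-2}$ uniformly, so $EN=\mu_J+o(h)$.

If $N\ge2$ on $\mathcal G$, then $X$ falls to $u$ between two exceedances at distance at most $\eta$. So there are $s,s'$ with $|s-s'|\le\eta$, $X(s)>u$ and $X''(s')>0$. Now $EX(s)X''(s)=-\lambda(hs)^2\le-c$. Hence $X(s)+\beta_0X''(s')$ has variance at most $1-c$ on $|s-s'|\le\eta$, for small fixed $\beta_0,\eta>0$. Lemmas 1 and 3 give $P(N\ge2)=o(hu^{-2})$. Since $N\le Cu^2$, we obtain $P(N\ge1)=\mu_J+o(h)$.

By (G3), it follows that $P(\sup_J|X|>u)=2\mu_J+o(h)$. Over a partition of $I/h$, the terms $2\mu_J$ sum to $e^{-z}$. Deleting cells as in Lemma 6 and multiplying over the blocks gives

$$P\big(\sup_I|Z_n|\le u\big)\to\exp(-e^{-z}).$$

We now pass to $T_n$, arguing along subsequences. If $nh^6/\log n\to0$, the coverage tends to one by Part 1 of Lemma 4. If $\liminf nh^6/\log n>0$, the left inequality of Theorem 1 also holds for the constraint $\sup_I|\cdot|\le u$. Indeed, (8) holds simultaneously for all $x\in I_0$, and Lemmas 2 and 6 do not use finiteness of the set of points. This proves the first claim.

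Finally, approximation by finite sets gives $P(\sup_I|T_n|\le u)\le P(\sup_I|Z_n|\le u)+\Delta_n$. Theorem 2 now gives the second claim. ∎

Under the bias condition of Corollary 1, $M_h$ may be replaced by $M$ in the band. One may also substitute any estimators satisfying $\hat\Lambda\to\Lambda$ in probability and $\sup_I|\hat\sigma/\sigma-1|=o_P(1/\log n)$. Each of these changes moves $z$ by at most $o_P(1)$.

## 6 Conclusion

Under Conditions 1–4, the normal approximation to the kernel regression mode holds uniformly over all rectangles, at any number of points, exactly when $\omega_n\to\infty$. For every bandwidth in Condition 4, the largest error is $\Psi(p(\omega_n))+o(1)$. The failure at the threshold is caused by a competing maximum at a distance of order $h$, which removes a fraction of the extreme values.

The necessity concerns uniformity over all sets of points; we do not claim it for a fixed finite set. We give no rate for the $o(1)$ term. Random designs, several covariates and several global modes are not covered.
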